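\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\pol}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathsf{Var}}

\title{A short proof of sequential double robustness for longitudinal
  modified treatment policies under competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The effect of a longitudinal modified treatment policy (LMTP) on a
  time-to-event outcome with competing risks can be estimated by
  sequentially doubly robust regression. The theorem of D\'iaz,
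  Hoffman and Hejazi on the consistency and efficiency of this
  estimator rests on a conditional von Mises expansion, an induction
  that converts one kind of regression error into another, and a
  derivation of the efficient influence function. We give a
  self-contained proof in which one three-line calculation replaces
  these steps. Averaged against the true cumulative weights, the
  biases of the pseudo-outcomes telescope, and their increments are
  the very products that appear in the hypotheses. The rate conditions
  and the class of policies are unchanged. The printed statement omits
  a centering constant and two regularity conditions. We supply them,
  and show by example that it is false without them.
\end{abstract}

\section{Introduction}

In a longitudinal study, an estimator is called sequentially doubly
robust (SDR) if it is consistent whenever, at every time point, one of
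two nuisance functions is estimated consistently. The two functions
are a weight and an outcome regression, and the one that is estimated
well may change from one time to the next. For example, a study of
hospitalized patients may model treatment decisions well at admission,
and prognosis well only later in the stay.

SDR estimators based on data-adaptive regression were developed by
\citet{luedtke} and \citet{rotnitzky}. \citet{lmtp} extended them to
modified treatment policies, which assign treatment as a function of
its natural value \citep{dvdl,haneuse}. \citet{source} adapted the
method to cumulative incidence under competing events \citep{young}.
Their Theorem~1, which is our subject, asserts consistency, asymptotic
normality and efficiency. Its strength is that each regression is
compared only with the conditional mean of the pseudo-outcome to which
it was fitted. It is not charged for errors inherited from later time
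points.

This feature is also what makes the existing proof long.
\citet{source} embed their data in the general LMTP structure,
translate the regressions, the influence function and the remainder,
and appeal to Theorem~4 of \citet{lmtp}. The argument behind that
theorem has three parts: (i) a conditional expansion at every time
point, whose remainder involves the distance to the \emph{true}
regressions; (ii) an induction that trades these distances for the
ones in the hypotheses \citep[cf.][\S4]{luedtke}; and (iii) a
derivation of the efficient influence function. Recent treatments
still expand around the true regressions \citep{glmtp,ran,shah}, so
their expansions need step (ii) to reach this theorem. The mixed bias
formula of \citet{nested} involves errors of cumulative weights, and
leads to different rate conditions that couple adjacent times.

Here we follow a single number at each time point: the bias of the
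pseudo-outcome, averaged against the true cumulative weight. Its
increments already contain the errors named in the theorem. The
conditional expansion and the conversion are therefore unnecessary,
and the competing event cancels in the first line. The same identity,
applied under a perturbed distribution, gives the efficiency bound.
Apart from it we use only elementary inequalities and the central
limit theorem.

Several ideas are borrowed. The closest work is
\citet[\S5.2]{rotnitzky}, who derive several exact formulas for the
bias when the post-intervention treatment density is known. As we
recall them, one is the analogue of our Proposition~\ref{prop:id} in
that setting, so we do not claim the formula as new. Reading an
influence function off a second-order remainder is a known device
\citep{kennedy,kbw}, used for LMTPs by \citet{glmtp}. The treatment of
cross-fitting is standard \citep{zheng,dml}. Our contribution is the
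direct derivation of the identity, and the reduction of every part of
the theorem to it.

\section{Defining the LMTP parameter under competing risks}

We observe $n$ independent copies of
$X=(X_1,\ldots,X_\tau,Y_{\tau+1})\sim\P$, where
$X_t=(D_t,Y_t,L_t,A_t,C_t)$ and $\tau$ is fixed. The variables $L_t$
and $A_t$ are covariates and treatments. The indicators $D_t$, $Y_t$
and $C_t$ equal one if, respectively, the competing event has
occurred, the event of interest has not occurred, and the unit is
still followed at time $t+1$. Variables are set to zero after loss to
follow-up. Let $H_t$ collect everything recorded before $A_t$, with
$H_{\tau+1}=X$, and put
\[
  R_t=\one\{D_t=0,Y_t=1\},\qquad Z_t=\one\{D_t=1,Y_t=1\}.
\]
All units start at risk, so $R_1=1$ and $Z_1=0$. We write
$\P f=\E f(X)$, $\P_n$ for the sample mean, $\|\cdot\|$ for the
$L_2(\P)$ norm, and
\[
  \E_tV=\E[V\mid C_t=R_t=1,A_t,H_t],\qquad \E_0V=\E V,\qquad
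  \|f\|_t=\|C_tR_tf\|.
\]
Estimated functions are held fixed in these expectations and norms.

A policy is a known function $\pol(a_t,h_t,\varepsilon_t)$, where
$\varepsilon_t$ is an independent randomizer with known law. For
$f=f(A_t,H_t)$ we write
\[
  f^\pol=\int f\{\pol(A_t,H_t,\varepsilon_t),H_t\}\,d\P(\varepsilon_t).
\]
One may instead record $\varepsilon_t$ in $L_t$, as in \citet{lmtp},
which is the special case of a policy with no randomizer. On the event
$R_t=1$, let $g_{A,t}$ and $g_{A,t}^\pol$ be the densities of $A_t$
and of $\pol(A_t,H_t,\varepsilon_t)$ given $H_t$, and let
$g_{C,t}=\P(C_t=1\mid A_t,H_t)$. The weights and cumulative weights
are
\[
  w_t=\frac{g_{A,t}^\pol(A_t\mid H_t)}{g_{A,t}(A_t\mid H_t)}\,
  \frac{C_tR_t}{g_{C,t}(A_t,H_t)},\qquad
  W_t=\prod_{k=1}^tw_k,\qquad W_0=1.
\]
Throughout we assume that they are well defined, in the following
sense.

\begin{assumption}[Positivity]\label{ass:pos}
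  Almost surely on $R_t=1$, we have $g_{C,t}>0$, and the law of
  $\pol(A_t,H_t,\varepsilon_t)$ given $H_t$ is absolutely continuous
  with respect to the law of $A_t$ given $H_t$.
\end{assumption}

To obtain the density $g_{A,t}^\pol$, \citet{source} take the
treatment to be discrete or the policy to be piecewise smoothly
invertible. We need not distinguish these cases.

Set $m_{\tau+1}=Y_{\tau+1}$ and, for $t=\tau,\ldots,1$,
\begin{equation}\label{eq:q}
  q_t=\E_tm_{t+1},\qquad m_t=R_tq_t^\pol+Z_t.
\end{equation}
These functions take values in $[0,1]$. The parameter is
$\theta=q_0=\E m_1$. Under sequential randomization it is the
probability of remaining free of the event of interest under the
policy \citep[Proposition~1]{source}. The theorem concerns $\theta$
itself and does not use this interpretation.

\section{Consistency and efficiency via a telescoping identity}

Write $\eta=(w_1,q_1,\ldots,w_\tau,q_\tau)$. A working value $\eta'$
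consists of functions $q_t'$ of $(A_t,H_t)$ and $w_t'$ of
$(C_t,A_t,H_t)$, where $w_t'$ carries the known factor $C_tR_t$. Its
pseudo-outcomes are $\psi_{\tau+1}'=Y_{\tau+1}$ and
\begin{equation}\label{eq:psi}
  \psi_t'=R_t(q_t')^\pol+Z_t+w_t'(\psi_{t+1}'-q_t'),
  \qquad t=\tau,\ldots,1.
\end{equation}
We drop the prime when $\eta'=\eta$. Unrolling \eqref{eq:psi} gives
$\psi_t'=R_t\varphi_t(X;\eta')+Z_t$, where
\[
  \varphi_t(X;\eta')=(q_t')^\pol+\sum_{s=t}^\tau
  \Big(\prod_{k=t}^sw_k'\Big)
  \big\{R_{s+1}(q_{s+1}')^\pol+Z_{s+1}-q_s'\big\}
\]
and the term in braces is $Y_{\tau+1}-q_\tau'$ for $s=\tau$. This is
the transformation used by \citet{source}, so the $\psi_t'$ are their
pseudo-outcomes and $\psi_1'=\varphi_1(X;\eta')$. A regression of
$\psi_{t+1}'$ on $(A_t,H_t)$ among uncensored units at risk aims at
\[
  q_t^\dagger=\E_t\psi_{t+1}'.
\]
The proof of the theorem rests on the following identity. The bounds
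in its statement serve only to make the expectations finite.

\begin{proposition}[Telescoping identity]\label{prop:id}
  Suppose that, for some $c<\infty$, either
  \begin{enumerate}[label=(\alph*),nosep]
  \item $|q_t'|\le c$ and $|w_t'|\le c(1+w_t)$ for all $t$, or
  \item $w_t\le c$, $|w_t'|\le c$ and $\|q_t'\|_t<\infty$ for all $t$.
  \end{enumerate}
  Then
  \begin{equation}\label{eq:id}
    \P\psi_1'-\theta=\sum_{t=1}^\tau
    \E\big[W_{t-1}(w_t'-w_t)(q_t^\dagger-q_t')\big].
  \end{equation}
\end{proposition}

To define the estimator, split the sample, independently of the data,
into a fixed number $J$ of folds with sizes $n_j\sim n/J$. Let
$\P_{n,j}$ denote the mean over fold $j$.
\begin{enumerate}[label=Step \arabic*:,align=left,leftmargin=*]
\item For each $j$, estimate the weights by $\hat w_{t,j}$ using the
  data outside fold $j$.
\item For each $j$ and $t=\tau,\ldots,1$, compute
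  $\check\psi_{t+1,j}$ from \eqref{eq:psi} and the fits at later
  times. Regress it on $(A_t,H_t)$, by any method, among the units
  outside fold $j$ with $C_t=R_t=1$. Call the fit $\check q_{t,j}$.
\item Return $\hat\theta=\sum_j(n_j/n)\,\P_{n,j}\check\psi_{1,j}$.
\end{enumerate}
The fitted regressions are taken to be square-integrable. With
$\check q_{t,j}^\dagger=\E_t\check\psi_{t+1,j}$, the errors are
\[
  a_{t,j}=\|\hat w_{t,j}-w_t\|,\qquad
  b_{t,j}=\|\check q_{t,j}-\check q_{t,j}^\dagger\|_t,\qquad
  e_n=\max_{t,j}\,(a_{t,j}+b_{t,j}).
\]
Since $\|\cdot\|_t\le\|\cdot\|$, hypotheses stated in the full norm
imply those below. Two regularity conditions are left unstated in
\citet{source}.

\begin{condition}[The fits do not diverge]\label{cond:bd}
  For some $c<\infty$, with probability tending to one,
  $|\check q_{t,j}|\le c$ and $|\hat w_{t,j}|\le c(1+w_t)$ for all $t$
  and $j$.
\end{condition}

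\begin{condition}[Both errors vanish, at any rate]\label{cond:cons}
  $e_n=o_\P(1)$.
\end{condition}

\begin{theorem}[Consistency, weak convergence and efficiency]\label{thm}
  \leavevmode
  \begin{enumerate}[label=(\roman*)]
  \item Suppose that, for each $t$ and $j$, either $a_{t,j}=o_\P(1)$
    or $b_{t,j}=o_\P(1)$. Under Condition~\ref{cond:bd},
    $\hat\theta=\theta+o_\P(1)$.
  \item Suppose that $\sum_ta_{t,j}b_{t,j}=o_\P(n^{-1/2})$ for each
    $j$, and that all $w_t$ and $|\hat w_{t,j}|$ are bounded by a
    constant $c$. Then $\sigma^2=\var\{\varphi_1(X;\eta)\}$ is the
    non-parametric efficiency bound, and
    \begin{equation}\label{eq:lin}
      \sqrt n(\hat\theta-\theta)
      =\sqrt n\,\P_n\{\varphi_1(\cdot\,;\eta)-\theta\}
      +O_\P(e_n)+o_\P(1).
    \end{equation}
    Under Condition~\ref{cond:cons} the remainder is $o_\P(1)$, and
    $\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\sigma^2)$.
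  \end{enumerate}
\end{theorem}

Complete proofs of both results are in the appendix.

\begin{remark}[Relation to the printed statement]
  Theorem~\ref{thm} is Theorem~1 of \citet{source} with three
  corrections. The linear term is centered at $\theta$, since it would
  otherwise diverge whenever $\theta\ne0$. Condition~\ref{cond:bd} is
  attached to consistency, and Condition~\ref{cond:cons} to the
  efficient limit. Section~\ref{sec:ex} shows that these conclusions
  are false if the conditions are dropped, so no proof can do without
  hypotheses of this kind. Part (i) allows unbounded true weights and
  does not require the fits to have limits. Part (ii) allows unbounded
  fitted regressions. When the weights are bounded as in (ii),
  equation \eqref{eq:master} below shows that Condition~\ref{cond:bd}
  in (i) may be relaxed to $e_n=O_\P(1)$.
\end{remark}

\begin{remark}[The step that is avoided]
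  The usual expansion \citep[Lemma~1]{lmtp} has $\prod_{k<t}w_k'$ and
  $q_t$ where \eqref{eq:id} has $W_{t-1}$ and $q_t^\dagger$. To pass
  from $q_t$ to $q_t^\dagger$ one must then bound their difference,
  which is a conditional mean of products of later errors. This needs
  care, because the $L_2$ norm of such a conditional mean is not
  bounded by the product of the $L_2$ norms. If both errors are the
  indicator of an event of probability $p$ determined by the
  conditioning variables, the former is $\sqrt p$ and the latter is
  $p$. In the proof of \eqref{eq:id}, a weighted mean of
  $q_t^\dagger-q_t$ is carried to the next time point exactly, and no
  such bound is needed.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

Take $\tau=1$, with no covariates, censoring or competing event. Let
$A=A_1$ and $Y=Y_2$ be independent Bernoulli$(1/2)$ variables, and let
the policy treat everyone. Then $w_1=2A$,
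$q_1=q_1^\dagger=\theta=1/2$ and $\sigma^2=1/2$. The fits
$\hat w_1=\alpha w_1$ and $\check q_1=\beta$ give
\[
  \hat\theta=\beta+2\alpha\,\P_n\{A(Y-\beta)\}.
\]
If $\alpha=1$ or $\beta=1/2$, one of the two errors is zero, so the
hypotheses on the errors in both parts of the printed theorem hold.
The estimator then has mean $\theta$ and variance
$\alpha^2\{1/2+(\beta-1/2)^2\}/n$.

\begin{example}[A diverging fit]
  If $(\alpha,\beta)=(1,\sqrt n)$, then
  $\hat\theta-\theta\rightsquigarrow N(0,1)$. If
  $(\alpha,\beta)=(\sqrt n,1/2)$, then
  $\hat\theta-\theta\rightsquigarrow N(0,1/2)$. Consistency therefore
  fails if either bound in Condition~\ref{cond:bd} is removed.
\end{example}

\begin{example}[One inconsistent fit]
  For $(\alpha,\beta)=(1,0)$ and $(\alpha,\beta)=(1/2,1/2)$, all fits
  are bounded. The limiting variances of $\sqrt n(\hat\theta-\theta)$
  are $3/4$ and $1/8$, and neither equals $\sigma^2$. The efficient
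  limit therefore fails if either error is removed from
  Condition~\ref{cond:cons}.
\end{example}

\section{Discussion}

The hypotheses of the theorem measure each regression against its own
target, and identity \eqref{eq:id} expresses the bias in the same
terms. Its proof uses the policy only through a change of measure, and
uses the competing event only as a known term that cancels. Discrete,
continuous and multivariate treatments are thus handled together, with
or without competing risks.

The argument shares the limitations of the original theorem. The
number of time points is fixed, and the constants may grow
exponentially with it. The policy must not depend on $\P$. Finally,
when one nuisance estimator is inconsistent, Section~\ref{sec:ex}
shows that inference cannot in general be based on $\sigma^2$.

\appendix

\section{Auxiliary results}\label{app:aux}

Below, $K$ denotes a constant that depends only on $c$ and $\tau$ and
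may change from line to line. We use two rules, for non-negative or
integrable arguments. The first is iterated expectation: if $U$ is a
function of $(C_t,A_t,H_t)$ that vanishes unless $C_t=R_t=1$, then
\begin{equation}\label{eq:tower}
  \E[UV]=\E[U\,\E_tV].
\end{equation}
The second is a change of measure: for $f=f(A_t,H_t)$,
\begin{equation}\label{eq:com}
  \E[R_tf^\pol\mid H_t]=\E[w_tf\mid H_t].
\end{equation}
Indeed, both sides vanish if $R_t=0$. If $R_t=1$, the factor
$C_t/g_{C,t}$ has mean one given $(A_t,H_t)$, so by
Assumption~\ref{ass:pos} both sides are the integral of $f(\cdot,H_t)$
against $g_{A,t}^\pol(\cdot\mid H_t)$.

We record the bounds available in the two cases of
Proposition~\ref{prop:id}. Let $G_t=\prod_{k=t}^\tau(1+w_k)$ and
$G=G_1$. Taking $f=1$ in \eqref{eq:com} gives $\E[w_t\mid H_t]\le1$,
and hence $\E[G_t\mid H_t]\le2^\tau$. In case (a), recursion
\eqref{eq:psi} then yields
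\begin{equation}\label{eq:env}
  |\psi_t'|\le KG_t,\qquad |q_t^\dagger|\le K.
\end{equation}
In case (b), Jensen's inequality and \eqref{eq:com} yield
\begin{equation}\label{eq:l2}
  \|R_tf^\pol\|^2\le\E[w_tf^2]\le c\|f\|_t^2,\qquad
  \|\E_tV\|_t\le\|V\|.
\end{equation}
Thus every integrand in the next proof is dominated by the integrable
function $KG$ in case (a), and is square-integrable in case (b).

\section{Telescoping identity (Proposition~\ref{prop:id})}

\begin{proof}
  For $t=0,\ldots,\tau$, let $B_t=\E[W_t(\psi_{t+1}'-m_{t+1})]$. Then
  $B_0=\P\psi_1'-\theta$ and $B_\tau=0$. For $t\ge1$, rule
  \eqref{eq:tower} gives $B_t=\E[W_{t-1}w_t(q_t^\dagger-q_t)]$.
  Subtract \eqref{eq:q} from \eqref{eq:psi}, so that $Z_t$ cancels,
  and apply \eqref{eq:com} to the first term and \eqref{eq:tower} to
  the second. Since $W_{t-1}$ is a function of $H_t$,
  \begin{align*}
    B_{t-1}
    &=\E\big[W_{t-1}\{R_t(q_t'-q_t)^\pol+w_t'(\psi_{t+1}'-q_t')\}\big]\\
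    &=\E\big[W_{t-1}\{w_t(q_t'-q_t)+w_t'(q_t^\dagger-q_t')\}\big]\\
    &=B_t+\E\big[W_{t-1}(w_t'-w_t)(q_t^\dagger-q_t')\big].
  \end{align*}
  Summing over $t$ proves \eqref{eq:id}.
\end{proof}

\section{Consistency and weak convergence (Theorem~\ref{thm})}

Fix a fold $j$ and drop it from the fits and their errors. Let
$\mathcal T$ denote the partition together with the data outside the
fold. Given $\mathcal T$, the fits are fixed and $\P_{n,j}$ averages
$n_j$ independent draws from $\P$.

\begin{proof}[Proof of (i)]
  Work on the event that the fits for this fold obey the bounds in
  Condition~\ref{cond:bd}. By \eqref{eq:env},
  $|\check\psi_1|\le KG$, and the $t$th integrand in \eqref{eq:id} is
  at most
  \[
    KG\min\big\{1,\ |\hat w_t-w_t|,\
    C_tR_t|\check q_t-\check q_t^\dagger|\big\}
  \]
  in absolute value. Write
  $\P_{n,j}\check\psi_1-\theta
  =(\P_{n,j}-\P)\check\psi_1+(\P\check\psi_1-\theta)$, use
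  \eqref{eq:id} for the second term, and split every integrand
  according to whether $G\le\lambda$. The Cauchy--Schwarz inequality,
  applied to the parts with $G\le\lambda$, gives
  \[
    \E\big[\,|\P_{n,j}\check\psi_1-\theta|\,\big|\,\mathcal T\big]
    \le K\lambda\Big\{n_j^{-1/2}+\sum_t\min(a_t,b_t)\Big\}
    +K\,\E[G\one\{G>\lambda\}].
  \]
  The first term is $o_\P(1)$ for each $\lambda$, and the second tends
  to zero as $\lambda\to\infty$. By Markov's inequality,
  $\P_{n,j}\check\psi_1=\theta+o_\P(1)$. Now average over the folds.
\end{proof}

\begin{proof}[Proof of the expansion and the limit in (ii)]
  Here the true pseudo-outcomes $\psi_t$ are bounded by $K$. They
  satisfy
  \begin{equation}\label{eq:true}
    \E_t\psi_{t+1}=q_t,\qquad t=\tau,\ldots,0.
  \end{equation}
  This is the definition of $q_\tau$ when $t=\tau$. If it holds at
  $t$, then $\psi_t-m_t=w_t(\psi_{t+1}-q_t)$ has mean zero given
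  $H_t$, so it holds at $t-1$.

  Let $\Delta_t=\check\psi_t-\psi_t$ and $f_t=\check q_t-q_t$. By
  \eqref{eq:psi} and \eqref{eq:true},
  \[
    \Delta_t=R_tf_t^\pol+\hat w_t(\Delta_{t+1}-f_t)
    +(\hat w_t-w_t)(\psi_{t+1}-q_t),\qquad
    f_t=\check q_t-\check q_t^\dagger+\E_t\Delta_{t+1}.
  \]
  Hence \eqref{eq:l2} gives
  $\|\Delta_t\|\le K(a_t+b_t+\|\Delta_{t+1}\|)$. Since
  $\Delta_{\tau+1}=0$, we get $\|\Delta_1\|\le Ke_n$.

  Because $\P\psi_1=\theta$ by \eqref{eq:true},
  \[
    \P_{n,j}\check\psi_1-\P_{n,j}\psi_1
    =(\P_{n,j}-\P)\Delta_1+(\P\check\psi_1-\theta).
  \]
  Given $\mathcal T$, the first term has mean zero and variance at
  most $\|\Delta_1\|^2/n_j$. By \eqref{eq:id} and the Cauchy--Schwarz
  inequality, the second is at most $K\sum_ta_tb_t$ in absolute value.
  Applying Chebyshev's inequality and averaging over the folds, we
  find, using only the bound on the weights, that
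  \begin{equation}\label{eq:master}
    \hat\theta=\P_n\psi_1
    +O_\P\Big(n^{-1/2}e_n+\sum_{t,j}a_{t,j}b_{t,j}\Big).
  \end{equation}
  The product rate turns this into \eqref{eq:lin}. Under
  Condition~\ref{cond:cons}, the central limit theorem for the bounded
  variable $\psi_1=\varphi_1(X;\eta)$ gives the normal limit.
\end{proof}

\section{Efficient influence function}

\begin{proof}[Proof of the efficiency claim in (ii)]
  Let $S$ be a bounded function of $X$ with mean zero. For small
  $|u|$, let $d\P^u=(1+uS)\,d\P$, and mark quantities computed under
  $\P^u$ with a superscript $u$. By Bayes' formula, every conditional
  law under $\P^u$ has density $1+O(u)$, uniformly, with respect to
  the same conditional law under $\P$. The numerator $g_{A,t}^\pol$
  and the denominator $g_{A,t}g_{C,t}$ of $w_t$ are conditional
  densities given $H_t$, and $w_t$ and $\psi_{t+1}$ are bounded.
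  Together with \eqref{eq:true}, this gives, uniformly,
  \[
    w_t-w_t^u=O(u),\qquad \E_t^u\psi_{t+1}-q_t=O(u).
  \]
  Apply Proposition~\ref{prop:id} under $\P^u$, taking the nuisance
  functions $\eta$ of $\P$ as the working value:
  \[
    \P^u\psi_1-\theta^u=\sum_{t=1}^\tau
    \E^u\big[W_{t-1}^u(w_t-w_t^u)(\E_t^u\psi_{t+1}-q_t)\big]=O(u^2).
  \]
  Since $\P^u\psi_1=\theta+u\,\E[(\psi_1-\theta)S]$, the derivative of
  $\theta^u$ at zero is $\E[(\psi_1-\theta)S]$. Thus $\psi_1-\theta$
  is a gradient. The scores $S$ are dense among the mean-zero
  functions in $L_2(\P)$, even if they are required to be continuous.
  This gradient therefore lies in the closure of the tangent space. By
  definition \citep[\S25.3]{vdv}, it is the efficient influence
  function, and its variance $\sigma^2$ is the efficiency bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{dml}
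V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen,
W.~Newey and J.~Robins (2018). Double/debiased machine learning for
treatment and structural parameters. \emph{The Econometrics Journal}
21, C1--C68.

\bibitem[Chernozhukov et~al.(2022)]{nested}
V.~Chernozhukov, W.~K. Newey, R.~Singh and V.~Syrgkanis (2022).
Automatic debiased machine learning for dynamic treatment effects and
general nested functionals. arXiv:2203.13887, version of July 2026.

\bibitem[D\'iaz and van~der Laan(2012)]{dvdl}
I.~D\'iaz and M.~J. van~der Laan (2012). Population intervention
causal effects based on stochastic interventions. \emph{Biometrics}
68, 541--549.

\bibitem[D\'iaz et~al.(2023)]{lmtp}
I.~D\'iaz, N.~Williams, K.~L. Hoffman and E.~J. Schenck (2023).
Nonparametric causal effects based on longitudinal modified treatment
policies. \emph{Journal of the American Statistical Association} 118,
846--857. arXiv:2006.01366.

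\bibitem[D\'iaz et~al.(2024)]{source}
I.~D\'iaz, K.~L. Hoffman and N.~S. Hejazi (2024). Causal survival
analysis under competing risks using longitudinal modified treatment
policies. \emph{Lifetime Data Analysis} 30, 213--236. We follow the
corrected text of arXiv:2202.03513.

\bibitem[D\'iaz et~al.(2026)]{glmtp}
I.~D\'iaz, N.~T. Williams, P.~Morzywo{\l}ek and K.~E. Rudolph (2026).
Modified treatment policies that depend on the sequence of natural
treatment values. arXiv:2605.24167.

\bibitem[Haneuse and Rotnitzky(2013)]{haneuse}
S.~Haneuse and A.~Rotnitzky (2013). Estimation of the effect of
interventions that modify the received treatment. \emph{Statistics in
Medicine} 32, 5260--5277.

\bibitem[Kennedy(2022)]{kennedy}
E.~H. Kennedy (2022). Semiparametric doubly robust targeted double
machine learning: a review. arXiv:2203.06469.

\bibitem[Kennedy et~al.(2023)]{kbw}
E.~H. Kennedy, S.~Balakrishnan and L.~A. Wasserman (2023).
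Semiparametric counterfactual density estimation. \emph{Biometrika}
110, 875--896.

\bibitem[Luedtke et~al.(2017)]{luedtke}
A.~R. Luedtke, O.~Sofrygin, M.~J. van~der Laan and M.~Carone (2017).
Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459, version 2.

\bibitem[Ran et~al.(2026)]{ran}
M.~Ran, Y.~Shen and R.~Guan (2026). Doubly robust functional
representation learning for longitudinal causal inference with
irregular histories. arXiv:2607.28567.

\bibitem[Rotnitzky et~al.(2017)]{rotnitzky}
A.~Rotnitzky, J.~M. Robins and L.~Babino (2017). On the multiply
robust estimation of the mean of the g-functional. arXiv:1705.08582.

\bibitem[Shah et~al.(2026)]{shah}
N.~Shah, L.~D. Carbone, H.~A. Fink, J.~T. Schousboe and J.~D. Huling
(2026). Nonparametric efficient estimation of dynamic treatment
regimes with competing risks. arXiv:2608.28797.

\bibitem[van~der Vaart(1998)]{vdv}
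A.~W. van~der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem[Young et~al.(2020)]{young}
J.~G. Young, M.~J. Stensrud, E.~J. Tchetgen~Tchetgen and M.~A.
Hern\'an (2020). A causal framework for classical statistical
estimands in failure-time settings with competing events.
\emph{Statistics in Medicine} 39, 1199--1236.

\bibitem[Zheng and van~der Laan(2011)]{zheng}
W.~Zheng and M.~J. van~der Laan (2011). Cross-validated targeted
minimum-loss-based estimation. In \emph{Targeted Learning}, 459--474.
Springer.

\end{thebibliography}

\end{document}
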